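# Fan-in matters: a cube-root law for the local stability of Compound TCP with small buffers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fluid models of Compound TCP with Drop-Tail buffers of $B$ packets, the rule $\alpha B<\pi/2$ on the increase parameter $\alpha$ ensures local stability of equilibria with windows of at least one packet. These models let every router see Poisson traffic. We ask what becomes of the rule if traffic is Poisson only where it enters the network, and later routers receive what earlier routers actually send. We study symmetric trees with fixed-size packets, slotted links with independent random phases, and flows that share a round trip time and an average window. Suppose $m$ edge routers feed a core router that is no slower than an edge, with $B$ large and $2\le m\le B^2/\log^4B$. We show that the threshold on $\alpha$, in the worst case over loads and core rates, is $1/(Bm^{1/3})$ up to powers of $\log B$. Buffers of size $B$ can therefore act like one buffer of size nearly $B^{5/3}$. For suitable deeper trees, the threshold falls below any fixed power of $1/B$. Finally, for every $B\ge2$ and every $\alpha>0$, some line of routers is unstable at some load.

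## I. Introduction

One argument for small router buffers is that they help to stabilise TCP. When many flows share a small buffer, the loss probability responds gently to the load, and the delayed feedback loop has a low gain [2].

Ghosh, Jagannathan and Raina [1] develop this argument for Compound TCP [3]. For a symmetric network in which two edge routers feed a core router, they obtain the sufficient condition
$$\alpha B<\pi/2, \tag{1}$$
which involves neither capacities nor delays. Prabhakar and Raina [4], using the method of Vinnicombe [5], extend the condition to arbitrary topologies and heterogeneous delays.

Both papers give each router the loss probability $(\text{arrival rate}/\text{capacity})^B$, as though it were an isolated queue with Poisson input. In [1] this is supported by simulations with two edge routers. However, a busy edge router sends packets at almost regular intervals. Smoother traffic lets the core run closer to capacity, but it also makes the onset of loss more abrupt. This raises a natural question: *does a rule of the form (1) survive when the core is fed by the true output of the edges, and if not, what replaces it?*

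We retain the fluid equation of [1], with one average window, and the assumption of Poisson arrivals at the edges. For the loss probability we use the exact end-to-end value for a tree of slotted Drop-Tail queues.

### A. Dynamical properties

Let $\alpha^*$ be the threshold below which every equilibrium with a window of at least one packet is linearly stable. Consider $m$ edge routers of rate $1$ and a core router of rate $\mu_2$. For large $B$ and $2\le m\le B^2/\log^4B$, we prove that
$$\frac{c}{Bm^{1/3}\log^5B}\;\le\;\inf_{\mu_2\ge1}\alpha^*\;\le\;\frac{C\log^{20}B}{Bm^{1/3}}. \tag{2}$$
For two edge routers, this confirms the scaling in (1) up to logarithms. When $m$ grows as a power of $B$, that scaling fails, even though no route has more than two hops.

### B. Statistical properties

Trees of fixed-size packet queues have been studied in [6], [7], with attention to backlog and throughput. The departure process of a heavily loaded queue with an infinite buffer is analysed by Whitt and You [8] and by Glynn and Wang [9]. The smoothing over short times that we exploit is known from that work, and [9] also considers its effect on downstream congestion.

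Stability depends on a different quantity, the logarithmic derivative of the loss probability with respect to the load. We bound this derivative for the edge and core network, with finite buffers and at every load. The proof combines the likelihood ratio method [10] with an estimate of how quickly the core forgets its past.

In summary, the contributions within this model are the following.

(1) No condition on $\alpha$ and $B\ge2$ alone ensures stability on all networks (Result 1).

(2) On trees of fixed depth with $n$ edge routers, large $B$ and suitably bounded fan-in, instability can occur once $\alpha Bn^{1/3}$ exceeds a power of $\log B$ (Result 2).

(3) For edge routers feeding one core router, the cube root is sharp in the range of (2) (Result 3).

Section II sets out the model. Section III treats routers in series, and Section IV treats trees. Section V proves the matching stability condition, and Section VI concludes.

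## II. Compound TCP over a tree of Drop-Tail queues

### A. The queues

The network is a tree with $d$ levels. Each router above level 1 has $m$ children, so $m=1$ gives a line. Each level-1 router, or *edge*, receives an independent Poisson stream of rate $\rho$, called the *load*.

A level-$j$ router has a rational rate $\mu_j$. Its clock ticks at the times $(\phi+i)/\mu_j$, $i\in\mathbb Z$, where the phases $\phi$ of different routers are independent and uniform on $[0,1)$. At each tick the router passes its oldest packet to its parent, or out of the network if it is the root. If it has no packet, the tick is *idle*. A packet that finds $B\ge2$ packets in a router is dropped. An edge is thus a slotted $M/D/1/B$ queue.

We work in the stationary regime. Let $p(\rho)\in(0,1)$ be the probability, averaged over the phases, that a packet is dropped somewhere. Let $\ell(\rho)=\rho\,p(\rho)$.

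**Lemma 1.** *The function $\ell$ is analytic on $(0,\infty)$, and $0\le\ell'\le1$.*

*Proof.* Fix the phases and record all router contents once per common period of the clocks. For an edge, record its content just after its latest tick. This gives a finite Markov chain in which the empty state is reachable from every state. Its transition probabilities are analytic in $\rho$, and depend on the phases only through the order of the ticks. Hence the throughput, and so $\ell$, is analytic.

Now add one packet to the input of a router. Unless it is dropped at once, the content stays higher by one until either an extra packet is dropped or a formerly idle tick is used. After that, the contents agree. Following any extra departure towards the root shows that the total number of drops rises by $0$ or $1$. Adding the points of further Poisson streams one at a time gives $0\le\ell(\rho')-\ell(\rho)\le\rho'-\rho$ for $\rho'>\rho$. ∎

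### B. The fluid model

Each edge carries $N$ flows with round trip time $\tau$ and average window $w(t)$, so that $\rho(t)=Nw(t)/\tau$. As in [1], [2], the queues are taken to equilibrate much faster than the windows. Then
$$\dot w(t)=\frac{w(t-\tau)}{\tau}\Big(\alpha w(t)^{k-1}\big(1-p(\rho(t-\tau))\big)-\beta w(t)\,p(\rho(t-\tau))\Big). \tag{3}$$
We fix $0\le k<1$ and $0<\beta<1$. The default values are $\alpha=1/8$, $k=3/4$ and $\beta=1/2$. Positive constants $c$ and $C$, and the meaning of "$B$ is large", depend at most on $k$, $\beta$ and $d$.

An equilibrium satisfies
$$w^{2-k}=\frac{\alpha(1-p)}{\beta p}. \tag{4}$$
Any load is the equilibrium load for a suitable ratio $\tau/N$. We may therefore take $N$ and $\tau$ as large as we please without changing the queues.

Linearising (3) gives $\dot u(t)=-au(t)-bu(t-\tau)$, where
$$a\tau=(2-k)(1-p)\,\alpha w^{k-1},\qquad b\tau=\alpha w^{k-1}\mathcal E,\qquad \mathcal E=\frac{\rho p'}{p}=\frac{\ell'}{p}-1. \tag{5}$$
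By Lemma 1, $-1\le\mathcal E\le1/p$. By Hayes' criterion [11], the linear equation is asymptotically stable if $-a<b<\pi/(2\tau)$. It has non-real characteristic roots in the open right half plane if $b>a$ and $\tau\sqrt{b^2-a^2}>\pi$.

Define $\alpha^*$ as the infimum of those $\alpha$ for which, at some load, the equilibrium has $w\ge1$ and its linearisation is not asymptotically stable. If $p$ were proportional to $\rho^B$, we would have $\mathcal E=B$ and $\alpha^*\ge\pi/(2B)$, which is (1).

### C. A condition for instability

Raina and Wischik [2] observed that a link which loses packets only in overload destabilises TCP at large windows. We need a quantitative form of this observation. Put $C_0=12\beta(7/\beta)^{2-k}$.

**Lemma 2.** *Let $0<\delta\le1/60$. Suppose that at load $\rho_0$ the rate of the root is $1+\delta$ times the total external arrival rate, and that $p(\rho_0)\le\delta$. Then there is a load at which, for every $\alpha\ge C_0\delta$, the equilibrium has $w\ge7$ and is unstable.*

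*Proof.* The throughput per edge never exceeds $(1+\delta)\rho_0$. Hence $\ell((1+5\delta)\rho_0)\ge4\delta\rho_0$, whereas $\ell(\rho_0)\le\delta\rho_0$. At some intermediate load, $\ell'\ge3/5$. At that load, Lemma 1 gives $p\le6\delta\le1/10$, and so $\mathcal E\ge1/(2p)$.

By (4), $\alpha w^{k-1}=\beta wp/(1-p)$. Therefore $b\tau\ge\beta w/2$ and $a\tau\le\beta w/5$. If $\alpha\ge C_0\delta$, then (4) also gives $\beta w\ge7$. Thus $\tau\sqrt{b^2-a^2}\ge7\sqrt{0.21}>\pi$. ∎

## III. Bottlenecks in series

In [4], links in series are represented by the slowest of them. We now show that the faster links, although they drop almost nothing, can cause instability.

**Result 1.** *For every $B\ge2$ and every $\alpha>0$, there is a line of routers with buffers of size $B$, and a load, at which the equilibrium of (3) has $w\ge7$ and is unstable.*

*Proof.* Choose a positive rational $\delta\le\min\{1/60,\alpha/C_0\}$ and an integer $M\ge2B/\delta$. Take $\rho_0=1$ and
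$$\mu_1=2B/\delta,\qquad \mu_{j+1}=\max\{\mu_j-1/(Mj),\,1+\delta\}.$$
End the line when the rate reaches $1+\delta$. This happens because the harmonic series diverges.

A packet stays in router 1 for at most $B/\mu_1$. An arrival is dropped there only if another packet arrived within the preceding $B/\mu_1$, which has probability at most $\delta/2$.

Suppose router $j+1$ drops a packet at time $v$, which must be a tick of router $j$. Let $v-t$ be the last time at which an arrival found router $j+1$ empty. Let $n$ count its arrivals in $[v-t,v]$. The router uses all its ticks in this interval, so
$$(\mu_{j+1}t-1)+B+1\le n\le\mu_jt+1.$$
Since $B\ge2$, this forces $t\ge Mj$.

The first $j$ routers hold at most $Bj$ packets. The number $\Pi(t)$ of external arrivals in $[v-t,v]$ therefore satisfies
$$\Pi(t)\ge(1+\delta)t-Bj\ge(1+\delta/2)t.$$
Choose $h>0$ with $\epsilon=h(1+\delta/2)-(e^h-1)>0$. Apply the maximal inequality to the martingale $\exp(h\Pi(t)-t(e^h-1))$. For a given tick $v$, the probability that such a $t\ge Mj$ exists is at most $e^{-\epsilon Mj}$. Consequently
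$$p(1)\le\frac\delta2+\mu_1\sum_{j\ge1}e^{-\epsilon Mj}\le\delta$$
for large $M$. Lemma 2 completes the proof. ∎

*Discussion:* The result covers the default $\alpha=1/8$ with $B=2$, which satisfies (1). The line constructed is very long, however. We next show that fan-in defeats the scaling in (1) on short routes.

## IV. Multiple bottlenecks in a tree

The following heuristic explains the exponent. An edge with load near $1-1/B$ has about $t/B$ idle ticks, on average, in a time $t\le B^2$. These come in clumps of size $\sqrt t$, so their variance is about $t^{3/2}/B$. The combined output of $m$ edges first fluctuates by $B$ at $t=B^2m^{-2/3}$, and about $mt$ packets pass in that time. The core should thus need a relative spare capacity of only $B/(mt)=1/(Bm^{1/3})$.

**Result 2.** *Fix $d\ge2$ and let $B$ be large. Assume $2\le m\le B^2/\log^4B$ if $d=2$, and $2\le m\le B$ if $d\ge3$. There are rates $\mu_j\ge\mu_1=1$ for which*
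$$\alpha^*\le\frac{C(\log B)^{4+8d(d-1)}}{B\,m^{(d-1)/3}}.$$

*Proof.* Put $\Lambda=\log^2B$ and
$$\theta=m^{-2/3}\Lambda^{-4d},\qquad T_j=B^2\Lambda^{-2}\theta^{j-1},\qquad R_j=B\sqrt\theta\,\Lambda^{2(j-1)}.$$
For $j<d$ we have $Bm^{-1/3}\Lambda^{-2d}\le R_j\le B\Lambda^{-4}$.

Take $\rho_0=1-2B/T_1$ and $\lambda_j=m^{j-1}\rho_0$. Choose rational rates, with $\mu_1=1$, such that
$$2B\le(\mu_j-\lambda_j)T_j\le3B. \tag{6}$$
Call a quantity *negligible* if it is $O(B^{-A})$ for every $A$. All the parameters above lie between fixed powers of $B$.

Let $X_j(J)$ count the arrivals at a level-$j$ router in an interval $J$, and define
$$F_j(t)=\sup_{J\subset[0,t]}\big|X_j(J)-\lambda_j|J|\big|.$$
Up to an additive error of $2$, the supremum may be restricted to intervals with endpoints on a grid of mesh at most $1/\lambda_j$. There are polynomially many of these. It therefore suffices to bound the deviation for each fixed $J$, outside an event of negligible probability.

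We prove by induction that, outside such events,
$$F_j(2T_j)\le B/4\quad(j\le d),\qquad F_j(2T_{j+1})\le R_j\quad(j<d). \tag{7}$$
At level 1, Bernstein's inequality for Poisson variables gives $F_1(t)\le C(\sqrt{\Lambda t}+\Lambda)$. This implies both bounds.

*Losses.* Suppose the first bound in (7) holds. The router must be empty at some time in $[0,T_j]$. Otherwise, by (6), it would forward at least $\lambda_jT_j+2B-1$ packets, out of at most $\lambda_jT_j+5B/4$ available. Once it has emptied, its content stays at most $B/4+1$ until time $2T_j$. It thus drops nothing in $(T_j,2T_j]$. Applying the Cauchy–Schwarz inequality on the exceptional event shows that the loss rate at level $j$ is negligible.

*Idle ticks.* Assume (7) up to level $j<d$. Let $H$ count the idle ticks of a level-$j$ router in an interval $J$, where $|J|\le t\le2T_{j+1}$. Suppose the second bound in (7) holds on a window containing $J$. Between the first and last idle ticks in $J$, the content is at most $R_j+1$, so nothing is dropped. Hence $H$ equals ticks minus arrivals over that stretch, and
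$$H\le(\mu_j-\lambda_j)t+1+R_j\le6B\theta+1+R_j\le2R_j.$$
So $\hat H=\min\{H,2R_j\}$ differs from $H$ with negligible probability, and their means differ negligibly. Losses up to level $j$ are negligible, so $\mathbb EH\le3Bt/T_j$ up to a negligible term. Therefore
$$\mathbb E\hat H^2\le2R_j\,\mathbb EH\le6BR_jt/T_j+1.$$

*The next level.* The number of departures in $J$ is the number of ticks minus $H$. The number of ticks is within $1$ of $\mu_j|J|$, and the mean number of departures differs negligibly from $\lambda_j|J|$. The $m$ children of a router are independent. Replacing each $H$ by $\hat H$ and applying Bernstein's inequality gives, outside an event of negligible probability,
$$F_{j+1}(t)\le C\Big(\sqrt{\Lambda m}+\sqrt{\Lambda mBR_jt/T_j}+\Lambda R_j\Big). \tag{8}$$

At $t=2T_{j+1}$, the square of the middle term is $2B^2\Lambda^{2j-1-6d}$. The three terms are then at most $B\Lambda^{-1/2}$, $B\Lambda^{-1}$ and $B\Lambda^{-3}$. This proves the first bound in (7) at level $j+1$.

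The second bound is needed only if $j+1<d$, in which case $m\le B$. At $t=2T_{j+2}$, the middle term gains a factor $\sqrt\theta$, so the last two terms are each at most $R_{j+1}/\Lambda$. The same holds for the first term, because $R_{j+1}\ge B^{2/3}\Lambda^{-2d}$. This closes the induction.

It follows that $p(\rho_0)$ is negligible. By (6), $\delta=\mu_d/\lambda_d-1$ is within constant factors of
$$\frac{B}{m^{d-1}T_d}=\frac{\Lambda^{2+4d(d-1)}}{Bm^{(d-1)/3}}.$$
Hence $p(\rho_0)\le\delta\le1/60$ for large $B$, and Lemma 2 applies. ∎

*Discussion:* The tree has $m^{d-1}$ edges. With $m=B$, the threshold is at most $B^{-(d+2)/3}$ up to logarithms.

## V. Edge routers feeding a core router

We now show that for $d=2$ no choice of core rate or load does substantially worse. Throughout this section, $B$ is large, $1\le m\le B^2$, $\mu_1=1$ and $\mu_2\ge1$. Put
$$K=Bm^{1/3},\qquad s_0=Bm^{-1/3}.$$

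**Result 3.** *Under these assumptions, $\mathcal E\le CK\log^5(B/p)$ at every load. Moreover,*
$$\alpha^*\ge\frac{c}{K\log^5B}.$$

In Subsections A to C we assume that $g=1-\rho>1/B$.

### A. Statistical properties of an edge queue

Let $Y_i\in\{0,\dots,B-1\}$ be the content of an edge just after tick $i$. Let $A_i$ count its arrivals since the previous tick. Then
$$Y_i+L_i-I_i=Y_{i-1}+A_i-1, \tag{9}$$
where $L_i=(Y_{i-1}+A_i-B)^+$ counts drops and $I_i$ indicates an idle tick.

**Lemma 3.** *(i) For $0\le s\le B$, $\mathbb P(Y_0\le s)\ge s/B$. (ii) The probability $\eta$ that $T$ given consecutive ticks include an idle one is at most $Cg\sqrt T$.*

*Proof.* (i) We use the duality between reflection and absorption [12]. Let $y$ be an integer with $1\le y\le B-1$. Iterating (9) backwards shows that $Y_0\ge y$ exactly when the walk with steps $A_0-1,A_{-1}-1,\dots$ reaches $[y,\infty)$ before $y-B$. The walk has negative drift and moves down by at most one. Wald's identity gives $0\ge y-B\,\mathbb P(Y_0<y)$. So $\mathbb P(Y_0<y)\ge y/B$, which also holds for $y=B$. This implies (i).

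(ii) Square (9), and use $Y_iI_i=L_iI_i=0$ and $Y_iL_i=(B-1)L_i$. Stationarity gives
$$2(B-1)\,\mathbb EL_i\le\mathbb E(A_i-1)^2\le1.$$
Hence $\mathbb EI_i=g+\mathbb EL_i\le2g$.

The $T$ ticks after an idle tick include at least $(T-\sum A_i)^+$ idle ones, and this quantity has mean at least $c\sqrt T$. Counting idle ticks among $2T$ consecutive ticks gives $c\eta\sqrt T\le4gT$. ∎

### B. Sensitivity of the edge outputs to the load

We use Rosenthal's inequality in the following form [13]. For independent centred variables $S_j$ and $q\ge2$,
$$\Big\|\sum_jS_j\Big\|_q\le Cq\Big[\Big(\sum_j\mathbb ES_j^2\Big)^{1/2}+\Big(\sum_j\mathbb E|S_j|^q\Big)^{1/q}\Big].$$

**Lemma 4.** *Let $\kappa\ge1$ and $1\le\rho T\le\kappa^2s_0^2$. Let $G$ be an event determined by the phases and by the pattern of idle ticks among $T$ given consecutive ticks of each edge. Then, for $q\ge\log B$,*
$$\big|\rho\,\partial_\rho\mathbb P(G)\big|\le Cq^2\kappa K\,\mathbb P(G)^{1-1/q}.$$

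*Proof.* Consider one edge and its ticks $1,\dots,T$. Put $s=\sqrt{\rho T}$. Let $\nu$ be the first $n$ with $\sum_{i=0}^{n-1}(A_{-i}-1)=-B$. During these $\nu$ slots even an initially full queue must empty. By monotonicity, $Y_0$ does not depend on $Y_{-\nu}$. The pattern is thus a function of $A_{1-\nu},\dots,A_T$. Define
$$U=\sum_{i=1-\nu}^{T}(A_i-\rho)=U_-+U_+,\qquad U_-=g\nu-B,\qquad U_+=\sum_{i=1}^T(A_i-\rho).$$

For $|h|\le1$, we have $\mathbb Ee^{h(A_i-\rho)}\le e^{\rho h^2}\le e^{h^2}$. Take $h=\pm\frac12\sqrt{g/B}$ and stop the corresponding supermartingale at $\nu=(U_-+B)/g$. This gives
$$\mathbb E\exp\big((h-h^2/g)U_-\big)\le e^{1/4}.$$
Here $h^2/g\le|h|/2$, since $gB>1$. Taking $h=\pm1/\max\{1,s\}$ similarly gives $\mathbb Ee^{hU_+}\le e$. Hence, for every $T\ge1$ and $r\ge1$,
$$\|U\|_r\le CrV,\qquad V=\sqrt{B/g}+s. \tag{10}$$

On the variables $A_{1-\nu},\dots,A_T$, the likelihood ratio of load $\rho'$ to load $\rho$ is $(\rho'/\rho)^{\sum A_i}e^{-(\rho'-\rho)(\nu+T)}$. The exponential moments above justify differentiating under the expectation. For any square-integrable function $f$ of these variables, we get
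$$\rho\,\partial_\rho\mathbb Ef=\mathbb E[fU]. \tag{11}$$
The score of the pattern, that is, $\rho\,\partial_\rho$ of its log-probability, is therefore $S=\mathbb E[U\mid\text{pattern}]$. It has mean zero, and $\|S\|_r\le\|U\|_r$.

The variance of $S$ can be much smaller than that of $U$, because the pattern often contains no idle tick. Let $D$ be the event that it contains one. By Lemma 3,
$$\eta=\mathbb P(D)\le\bar\eta=\min\{1,Cg\sqrt T\},$$
and we may assume $\bar\eta\ge1/B$. Since $S$ is centred and constant off $D$, the Cauchy–Schwarz inequality gives
$$\mathbb E[S^2;D^c]\le\frac{\eta}{1-\eta}\,\mathbb E[S^2;D].$$
If $\eta\le1/2$, Hölder's inequality with $r=\log B$ yields
$$\mathbb ES^2\le2\|U\|_{2r}^2\,\bar\eta^{1-1/r}\le C\bar\eta V^2\log^2B.$$
If $\eta>1/2$, the final bound follows directly from (10).

Next, $\bar\eta/g\le Cs$. For $\rho\ge1/2$ this follows from $\sqrt T\le\sqrt2\,s$. For $\rho<1/2$ it follows from $g>1/2$ and $s\ge1$. As $s\le\kappa s_0$, we obtain
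$$m\,\mathbb ES^2\le Cm(Bs+s^2)\log^2B\le C\kappa^2K^2q^2.$$
Also $m^{1/q}\le e^2$ and $V\le2\kappa K$, so $m^{1/q}\|S\|_q\le Cq\kappa K$.

The scores $S_1,\dots,S_m$ of the edges are independent, and the law of the phases does not depend on $\rho$. Hence $\rho\,\partial_\rho\mathbb P(G)=\mathbb E[\mathbf 1_G\sum_jS_j]$. Rosenthal's inequality gives $\|\sum_jS_j\|_q\le Cq^2\kappa K$, and Hölder's inequality finishes the proof. ∎

### C. Memory of the core queue

Let $Z(t)$ rise by one at each arrival to the core and fall by one at each tick of the core. If $Z$ has oscillation at least $B$ on an interval, the final content of the core does not depend on its initial content. To see this, compare a copy started empty with a copy started full. While they differ, the lower copy is never full and the upper copy is never empty. The first fact rules out a rise of $B$ in $Z$, and the second rules out a fall of $B$.

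We use the Kolmogorov–Rogozin inequality [14]. Suppose each of $r$ independent variables puts mass at most $1-\gamma$ on every closed interval of length $x$. Then their sum puts mass at most $Cy/(x\sqrt{\gamma r})$ on every interval of length $y\ge x$.

**Lemma 5.** *Fix the phases and an integer $n\ge1$. The probability that $Z$ has oscillation less than $B$ on a given interval of length $2n^3s_0^2/\rho$ is at most $Ce^{-cn}$.*

*Proof.* We may assume that $n$ exceeds a large constant. Put $s=\min\{ns_0,B\}\ge B^{1/3}$ and $T=\lceil s^2/\rho\rceil$. The interval contains $n$ consecutive blocks of length $T$.

Call an edge *low* for a block if $Y\le s$ after its last tick before the block. For a low edge, let $H$ count its idle ticks in the block. Let $W_1,\dots,W_T$ be the partial sums of $A_i-\rho$ over the block's ticks.

- If $W_T\le-5s$, conservation of packets gives $H\ge gT+4s$.
- If $\max_i|W_i|\le s/4$, then after the first idle tick $Y$ stays at most $s/2$ and nothing is dropped. Hence $H\le gT+s/2+1\le gT+s$.

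By the invariance principle for the Poisson process, each of these events has probability at least an absolute constant $\gamma\in(0,1/2]$. So, given the past, $H$ puts mass at most $1-\gamma$ on any closed interval of length $2s$.

For $Z$ to change by less than $B$ over a block, the total idle count of the edges must lie in a fixed interval of length $2B$. If $s=B$, every edge is low. A single edge then bounds the conditional probability of this event by $1-\gamma$.

If $s=ns_0<B$, then by Lemma 3 the number of low edges is binomial with mean at least $nm^{2/3}$. It is at least $nm^{2/3}/2$, except with probability $e^{-n/8}$. When it is that large, the Kolmogorov–Rogozin inequality bounds the conditional probability by
$$\frac{CB}{s\sqrt{nm^{2/3}}}=Cn^{-3/2}\le\frac12.$$

Conditioning block by block gives the bound $ne^{-n/8}+(1-\gamma)^n$ in both cases. ∎

### D. Local stability analysis

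*Proof of Result 3.* First suppose $\rho\ge1-1/B$. In time $B^2$, an edge accepts at most $B^2+B$ packets. At load $1-1/B$, the expected excess of its arrivals over this number is at least $cB$. Since $\ell$ is nondecreasing, $\ell\ge c/B$. Also $\ell\ge\rho-1$. These bounds give $p\ge c/B$, and so $\mathcal E\le1/p\le CB$.

Now suppose $\rho<1-1/B$. Write $\ell=\ell_e+\ell_c$ for the losses at the edge and at the core. Put $q=\log(B/\ell)$, so that $q\ge\log B$ and $\ell^{-1/q}\le e$.

*Edge losses.* We have $\ell_e=\mathbb EL_1$ and $L_1\le A_1$. Using (10) and (11) with $T=1$, and then Hölder's inequality,
$$\rho|\ell_e'|\le\mathbb E\big[L_1|U|\big]\le\ell^{1-1/q}\|L_1\|_2^{1/q}\|U\|_{2q}\le CqB\,\ell.$$

*Core losses.* Place a tick of edge 1 at time $0$, keeping the other phases uniform. Then $\ell_c=\mathbb P(G)$, where $G$ is the event that this tick forwards a packet and the core drops it.

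Put $t_n=4n^3s_0^2/\rho$, and hold $t_n$ and $q$ fixed while the load varies in a small neighbourhood of $\rho$. Let $G_n$ be the part of $G$ on which $n$ is the least index such that $Z$ oscillates by at least $B$ on $[-t_n,0)$. By Lemma 5, these events partition $G$ up to a null set, and
$$\mathbb P(G_n)\le\min\{\ell,Ce^{-cn}\}.$$

The event $G_n$ is determined by the phases and the last $\lceil t_n\rceil+1$ ticks of each edge up to time $0$. Lemma 4 therefore applies with $\kappa=Cn^{3/2}$. The exponential bound makes the series of derivatives converge uniformly near $\rho$, so we may differentiate term by term. Splitting the sum at a large constant multiple of $q$ gives
$$\rho|\ell_c'|\le Cq^2K\sum_{n\ge1}n^{3/2}\min\{\ell,Ce^{-cn}\}^{1-1/q}\le Cq^{9/2}K\,\ell.$$
Hence $\mathcal E=\rho\ell'/\ell-1\le CKq^5$.

A packet spends at most time $B$ in each router. A packet entering at time $0$ can thus be dropped only if another enters the network during $[-2B,B]$. So $p\le3Bm\rho$, which gives $\ell\ge p^2/(3B^3)$ and $q\le5\log(B/p)$. This proves the bound on $\mathcal E$.

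*Stability.* Let $\alpha\le c/(K\log^5B)$, and suppose $z=w^{2-k}\ge1$. By (4), $1/p=1+\beta z/\alpha$. Then $p\le\alpha/\beta$, which is small enough that $(2-k)(1-p)>1$. Since $\mathcal E\ge-1$, (5) gives $b>-a$.

Also $1/p\le2z/\alpha$. Because $k<1$,
$$b\tau\le CK\alpha\,z^{-\frac{1-k}{2-k}}\log^5\frac{2Bz}{\alpha}\le CK\alpha\log^5\frac{2B}{\alpha}.$$
As $K\le B^{5/3}$, the right side is below $\pi/2$ when $c$ is small enough. The equilibrium is therefore asymptotically stable. ∎

Results 2 and 3 together give (2).

*Discussion:* If $m=1$ and $\mu_2=1$, the core never drops a packet. Result 3 then says that a single slotted $M/D/1/B$ queue obeys (1) up to logarithms. The factor $m^{1/3}$ is thus caused by connecting the queues, and cannot be attributed to the use of an exact loss formula for one queue.

## VI. Conclusions

We examined the rule $\alpha B<\pi/2$ when downstream routers receive the actual output of upstream routers.

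From a *dynamical* perspective, the rule is no longer independent of the topology. For edge routers feeding a core router, in the range of (2), the worst-case threshold is governed by $\alpha Bm^{1/3}$, up to logarithms. On long lines, no rule in $\alpha$ and $B\ge2$ alone is valid. From a *statistical* perspective, the cause is that edge routers smooth their traffic, so that the core passes from negligible loss to overload within a very narrow range of loads.

The results have limits. The fluid equation and the Poisson input at the edges are assumptions, as they are in [1]. The stability statement is local and concerns flows with a common window. Results 2 and 3 are asymptotic in $B$, and give no numerical threshold for a buffer of 15 or 100 packets.

It remains to find the exact exponent for $d\ge3$, and to treat fan-in beyond $B^2$, unequal edges and variable packet sizes.
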